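\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F_\delta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Sensitivity Floor from One Inequality:\\
{\Large A Short Proof that Group Isotopes Minimize Algebraic Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentiable objective can detect whether a multiplication table comes from a group. Huh, Horesh and Jeong proved that every exact matrix factorization of a binary operation of order $n$ has sensitivity at least $3n^2$. A quasigroup attains this floor exactly when it is isotopic to a group, and the minimizers are then the regular representation up to symmetry. Every other quasigroup lies a positive distance above the floor. We give a short proof of their full theorem. Its analytic part is one inequality, obtained by diagonalizing one factor and completing a square. This inequality yields the floor, the equality case and the gap together, and replaces their block-cyclic construction, spectral equality analysis and no-escape lemma. It also gives a stronger conclusion: for quasigroups, the gap is at least $10^{-6}$ at every order. The earlier constant was not explicit and depended on $n$.
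\end{abstract}

\section{Introduction}

Learning a finite binary operation from its table is a basic test of whether continuous optimization can find a discrete rule \citep{power2022}. \citet{huh2025} represented each symbol by matrices, penalized the sensitivity of the predictions to these matrices, and observed that the trained model favors groups and their unitary representations. \citet{hhj} explained this preference by determining the global optima of the objective. Their main theorem (Theorem~10 there) settles Conjecture~6.1 of \citet{huh2025}.

In this work we reprove that theorem from a single observation: \emph{sensitivity above the floor controls how far the singular values of each factor can be from $1$.}

\subsection{Background: Eigenvalues vs.\ Singular Values}

\paragraph{The Existing Proof.}
The only earlier proof we know is that of \citet{hhj}. It places three factors in a block-cyclic matrix $M$ of size $3n$ and has three analytic stages. The floor comes from Schur's and Jensen's inequalities for the eigenvalues of $M$ (their Lemmas~5 and~16). The equality case passes through normality of $M^2$, the identity $M^6=I$, diagonalizability of $M$, and $M^3=I$, before reaching unitarity of the factors. The gap needs a further no-escape lemma (their Lemma~17), proved by taking a subsequence of Schur forms whose diagonals converge to cube roots of unity and then bounding the superdiagonals by induction. The last two stages arise because eigenvalues do not control the size of a non-normal matrix. Singular values do, so working with them removes both stages.

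\paragraph{Related Techniques.}
\citet{gatmiry2023} compute the least Hessian trace of a deep real matrix factorization with one linear measurement, in terms of a Schatten quasi-norm. At depth three, with the identity as measurement, their objective is a multiple of the local sensitivity below. Our estimate is instead in terms of the individual factors. Proving a trace inequality by polar decomposition and entrywise AM--GM is a familiar device; see \citet[Section~3]{lieb1999}. Recovery of a group table from nearly unitary weights appears, for a different model, in \citet[Section~3.3]{marchetti2024}.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=2em]
\item \textbf{One Inequality for the Floor and the Gap (Section~\ref{sec:floor}):}
Lemma~\ref{lem:key} gives the floor, unitarity at the floor, and boundedness near the floor, for every binary operation.

\item \textbf{Quasigroups (Section~\ref{sec:quasi}):}
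The main theorem follows by a few lines of algebra. A further use of Lemma~\ref{lem:key} gives an explicit gap that is independent of the order and needs no compactness.

\item \textbf{Beyond Quasigroups (Section~\ref{sec:beyond}):}
We also recover the characterization of floor attainment for arbitrary operations.
\end{itemize}

Lemma~\ref{lem:key} and Theorem~\ref{thm:explicit} are new, to our knowledge. Theorems~\ref{thm:floor}, \ref{thm:gap}, \ref{thm:main} and~\ref{thm:reduced} are due to \citet{hhj}. The steps from boundedness to a gap, and from unitary factors to algebraic structure, follow their ideas and are written out in full. Beyond basic linear algebra and compactness, we use one outside fact, as they do: two finite-dimensional complex representations of a finite group with the same character are isomorphic \citep[Section~2.3]{serre1977}. It enters only in identifying the minimizers.

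\section{Theoretical Framework}

\subsection{Targets and Model}

\paragraph{Targets.}
Let $\circ$ be a binary operation on a set $Q$ of size $n\ge1$. Its \emph{target} is the tensor $\delta_{abc}\coloneqq\mathbb I_{\{a\circ b=c\}}$. The operation is a \emph{quasigroup} if each row and column of its table is a permutation of $Q$, and a \emph{loop} if it also has a two-sided identity $e$. An associative loop is a group. Operations $\circ$ and $\star$ are \emph{isotopic} if there are bijections $\phi,\psi,\chi$ with $\phi(a)\star\psi(b)=\chi(a\circ b)$ for all $a,b$.

\paragraph{Notation.}
On $\mathbb C^{n\times n}$, write $\Tr\coloneqq\frac1n\operatorname{Trace}$, $\langle X,Y\rangle\coloneqq\Tr(X^\dagger Y)$ and $\|X\|^2\coloneqq\langle X,X\rangle$. This norm is invariant under multiplication by unitaries, and unitaries have norm $1$. Hence
\begin{equation}\label{eq:dist}
\|UV-W^\dagger\|^2=2-2\operatorname{Re}\Tr(UVW)\qquad\text{for unitary }U,V,W.
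\end{equation}

\paragraph{Sensitivity Objective.}
A parameter $\Theta=(A,B,C)$ consists of \emph{slices} $A_a,B_b,C_c\in\mathbb C^{n\times n}$, for $a,b,c\in Q$. It predicts $T_{abc}\coloneqq\Tr(A_aB_bC_c)$, and the \emph{feasible set} is $\FF\coloneqq\{\Theta: T=\delta\}$. The local and total sensitivities are
\[
h(X,Y,Z)\coloneqq\|XY\|^2+\|YZ\|^2+\|ZX\|^2,
\qquad
\HH(\Theta)\coloneqq\sum_{a,b\in Q}h(A_a,B_b,C_{a\circ b}).
\]
The \emph{algebraic complexity} of $\delta$ is $\HH_{\inf}(\delta)\coloneqq\inf_{\Theta\in\FF}\HH(\Theta)$, with $\inf\emptyset=\infty$. An output $c$ is \emph{used} if it occurs in the table. A slice is \emph{participating} unless it is $C_c$ for an unused $c$. We say that $\delta$ \emph{attains the floor} if $\HH(\Theta)=3n^2$ for some $\Theta\in\FF$.

\subsection{Model Symmetries}\label{sec:sym}

\paragraph{Unitary Gauge.}
For unitary $L,M,N$, replacing the slices by $(LA_aM^\dagger,\,MB_bN^\dagger,\,NC_cL^\dagger)$ changes neither $T$ nor $\HH$. If $A_e$ and $B_e$ are unitary, the choice $(L,M,N)=(A_e^\dagger,I,B_e)$ turns both into $I$.

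\paragraph{Isotopy.}
Relabeling the three families of slices transports factorizations between isotopic targets and preserves $\HH$. Every quasigroup is isotopic to a loop \citep{albert1943}: for fixed $q\in Q$, the rule $(a\circ q)\star(q\circ b)\coloneqq a\circ b$ defines a quasigroup with identity $q\circ q$.

\section{Singular-Value Bound and Universal Complexity Floor}\label{sec:floor}

On the feasible set, each term of $\HH$ involves three matrices whose product has normalized trace $1$. We bound one such term.

\begin{lemma}[Singular-Value Bound]\label{lem:key}
Let $X,Y,Z\in\mathbb C^{n\times n}$ satisfy $\Tr(XYZ)=1$, and let $\sigma_1,\dots,\sigma_n$ be the singular values of any one of them. Then
\begin{equation}\label{eq:key}
h(X,Y,Z)\ \ge\ 3+\frac1n\sum_{j=1}^n\min\{1,(\sigma_j-1)^2\}.
\end{equation}
\end{lemma}

\begin{proof}
By cyclic symmetry, take the chosen matrix to be $Y$. By the singular value decomposition and a unitary gauge, assume $Y=\diag(\sigma_1,\dots,\sigma_n)$. Let $x_j$ be the $j$th column of $X$, let $z_j$ be the $j$th row of $Z$, and put $u_j\coloneqq|(ZX)_{jj}|=|z_jx_j|$. The Euclidean lengths satisfy $|x_j|^2+|z_j|^2\ge2u_j$. Discarding the off-diagonal entries of $ZX$ therefore gives
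\[
nh\ \ge\ \sum_j\bigl(\sigma_j^2|x_j|^2+\sigma_j^2|z_j|^2+u_j^2\bigr)\ \ge\ \sum_j\bigl(2\sigma_j^2u_j+u_j^2\bigr).
\]
The trace condition gives $n=\sum_j\sigma_j(ZX)_{jj}\le\sum_j\sigma_ju_j$. Hence
\[
n(h-3)=nh-4n+n\ \ge\ \sum_j\bigl(2\sigma_j^2u_j+u_j^2-4\sigma_ju_j+1\bigr)
=\sum_j\bigl[(u_j-1)^2+2u_j(\sigma_j-1)^2\bigr].
\]
The $j$th bracket combines $1$ and $(\sigma_j-1)^2$ with nonnegative weights of total $(u_j-1)^2+2u_j=u_j^2+1\ge1$. It is thus at least $\min\{1,(\sigma_j-1)^2\}$.
\end{proof}

\begin{theorem}[Complexity Floor]\label{thm:floor}
For any target $\delta$ and any $\Theta\in\FF$, we have $\HH(\Theta)\ge3n^2$, with equality if and only if all participating slices are unitary. In that case, for all inputs $a,b$ and used outputs $c,d$,
\begin{equation}\label{eq:compose}
A_aB_b=C_{a\circ b}^\dagger,\qquad \langle C_c,C_d\rangle=\mathbb I_{\{c=d\}}.
\end{equation}
\end{theorem}

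\begin{proof}
By \eqref{eq:key}, each of the $n^2$ terms of $\HH$ is at least $3$. Equality forces all singular values of its three slices to be $1$, so these slices are unitary. Conversely, unitary slices give $h=3$. The first identity in \eqref{eq:compose} follows from \eqref{eq:dist}. For the second, write $c=a\circ b$; then $\langle C_c,C_d\rangle=\Tr(A_aB_bC_d)=\delta_{abd}$.
\end{proof}

\begin{theorem}[Positive Gap]\label{thm:gap}
For each $n$ there is $\varepsilon_n>0$ such that every target of order $n$ either attains the floor or has $\HH_{\inf}(\delta)\ge3n^2+\varepsilon_n$.
\end{theorem}

\begin{proof}
Set the unused output slices to zero; this preserves feasibility and $\HH$. On the closed set of such $\Theta\in\FF$ with $\HH(\Theta)\le3n^2+\frac1{2n}$, each term of $\HH$ is at most $3+\frac1{2n}$. By \eqref{eq:key}, all singular values of all slices are then below $2$, so the set is compact. Thus an infimum equal to $3n^2$ is attained. Every non-attaining target therefore has $\HH_{\inf}(\delta)>3n^2$, and there are finitely many targets of order $n$.
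\end{proof}

\begin{remark}[Matrix AM--GM]
If $t\coloneqq\Tr(XYZ)\ne0$, divide each matrix by a cube root of $t$. Lemma~\ref{lem:key} then gives $h(X,Y,Z)\ge3|t|^{4/3}$. Equality holds exactly when the rescaled matrices are unitary, and then $XYZ=tI$ by \eqref{eq:dist}. The case $t=0$ is trivial. This recovers Lemma~5 of \citet{hhj} and, by summation, their bound for parameters that need not be feasible.
\end{remark}

\begin{remark}[The Truncation Is Necessary]
For $n\ge2$, let $\alpha=(n/(n-1))^{1/3}$, $X=Z=\diag(\alpha,\dots,\alpha,0)$ and $Y=\diag(\alpha,\dots,\alpha,s)$. For every $s$, we have $\Tr(XYZ)=1$ and $h=3\alpha\le3+\frac1{n-1}$. So the cost $1/n$ that \eqref{eq:key} assigns to an arbitrarily large singular value is asymptotically exact.
\end{remark}

\section{Quasigroups: Floor Attainment and Group Isotopy}\label{sec:quasi}

We now prove the main theorem. For a group $G$ of order $n$, let $\lambda$ be its left-regular representation by permutation matrices. It satisfies $\Tr\lambda(g)=\mathbb I_{\{g=e\}}$.

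\begin{theorem}[Global Optimality for Quasigroups]\label{thm:main}
Let $\delta$ be a quasigroup target of order $n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\HH_{\inf}(\delta)\ge3n^2$, and $\delta$ attains the floor if and only if it is isotopic to a group.
\item Let $G$ be a group and $\phi,\psi,\chi:Q\to G$ bijections with $\phi(a)\psi(b)=\chi(a\circ b)$. The minimizers of $\HH$ on $\FF$ are exactly
\begin{equation}\label{eq:regular}
A_a=L\lambda(\phi(a))M^\dagger,\qquad B_b=M\lambda(\psi(b))N^\dagger,\qquad C_c=N\lambda(\chi(c))^\dagger L^\dagger,
\end{equation}
with $L,M,N$ unitary.
\item If $\delta$ is not isotopic to a group, then $\HH_{\inf}(\delta)\ge3n^2+\varepsilon_n$, where $\varepsilon_n>0$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:floor}, and (iii) follows from (i) and Theorem~\ref{thm:gap}.

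(\emph{Sufficiency.}) The slices \eqref{eq:regular} are unitary and give $T_{abc}=\Tr\lambda\bigl(\phi(a)\psi(b)\chi(c)^{-1}\bigr)=\delta_{abc}$. They therefore attain the floor.

(\emph{Necessity.}) Let $\Theta\in\FF$ attain the floor. Its slices are unitary, so by Section~\ref{sec:sym} we may assume that $Q$ is a loop and $A_e=B_e=I$. Put $\rho(g)\coloneqq C_g^\dagger$. Taking $b=e$ or $a=e$ in \eqref{eq:compose} gives $A_g=B_g=\rho(g)$, and hence
\[
\rho(a)\rho(b)=\rho(a\circ b).
\]
The matrices $\rho(g)$ are orthonormal, so they are distinct. Since matrix multiplication is associative, so is $\circ$, and the loop is a group.

(\emph{Classification.}) In the setting of (ii), every minimizer attains the floor. Apply the previous paragraph after relabeling by $\phi,\psi,\chi$, so that the loop is $G$. The unitary representation $\rho$ has $\Tr\rho(g)=T_{gee}=\mathbb I_{\{g=e\}}$, so its character is that of $\lambda$. Thus $\rho(g)S=S\lambda(g)$ for some invertible $S$ and all $g$. As both representations are unitary, $S^\dagger S$ commutes with every $\lambda(g)$. The unitary $K=S(S^\dagger S)^{-1/2}$ therefore satisfies $\rho(g)=K\lambda(g)K^\dagger$. Undoing the gauge and the relabeling gives \eqref{eq:regular}.
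\end{proof}

\subsection{Quantitative Analysis: An Order-Independent Associativity Gap}

The proof of the main theorem is complete. We next strengthen part (iii). In a quasigroup each slice is reused $n$ times, which cancels the factor $1/n$ in \eqref{eq:key}. The necessity argument can then be repeated with small errors.

\begin{theorem}[Explicit Gap]\label{thm:explicit}
A quasigroup target of any order $n$ that is not isotopic to a group has $\HH_{\inf}(\delta)\ge3n^2+10^{-6}$.
\end{theorem}

\begin{proof}
Assume that $Q$ is a loop and that some $\Theta\in\FF$ has $\HH(\Theta)\le3n^2+10^{-6}$. We show that $Q$ is associative.

Fix a slice, with singular values $\sigma_j$. It occurs in $n$ terms of $\HH$, and all other terms are at least $3$. Summing \eqref{eq:key} gives
\[
\sum_j\min\{1,(\sigma_j-1)^2\}\le\HH(\Theta)-3n^2\le10^{-6}.
\]
Replacing all singular values by $1$ thus produces unitaries $U_a,V_b,W_c$ within $10^{-3}$ of $A_a,B_b,C_c$ in operator norm. The operator norm bounds $|\Tr|$, so for all $a,b,c$,
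\[
|\Tr(U_aV_bW_c)-\delta_{abc}|\le1.001^3-1<0.004.
\]
Apply a gauge so that $U_e=V_e=I$, and put $\rho(g)\coloneqq W_g^\dagger$. By \eqref{eq:dist},
\[
\|U_aV_b-\rho(c)\|\le0.1\ \text{ if }c=a\circ b,
\qquad
\|U_aV_b-\rho(c)\|\ge1.4\ \text{ otherwise}.
\]
Taking $b=e$ or $a=e$ shows that $U_g$ and $V_g$ are within $0.1$ of $\rho(g)$, and that $\|U_c-\rho(d)\|\ge1.4$ for $c\ne d$. The triangle inequality gives
\[
\|\rho(a)\rho(b)-\rho(a\circ b)\|\le0.3,
\qquad
\|\rho(c)-\rho(d)\|\ge1.3\quad(c\ne d).
\]
Both $\rho((x\circ y)\circ z)$ and $\rho(x\circ(y\circ z))$ are therefore within $0.6$ of $\rho(x)\rho(y)\rho(z)$. Their distance is at most $1.2<1.3$, so $(x\circ y)\circ z=x\circ(y\circ z)$.
\end{proof}

\section{Beyond Quasigroups: The Reduced Table}\label{sec:beyond}

Section~\ref{sec:floor} did not use cancellation, so it also yields Theorem~11 of \citet{hhj}. For an arbitrary operation, let $\mathsf R$ and $\mathsf S$ be the sets of classes of identical rows and of identical columns, and let $\mathsf O$ be the set of used outputs. The \emph{reduced table} is the map $\mathsf R\times\mathsf S\to\mathsf O$ given by $[a]\mathbin{\bar\circ}[b]\coloneqq a\circ b$.

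\begin{theorem}[Reduced Unitary Factorization]\label{thm:reduced}
A target of order $n$ attains the floor if and only if there are maps $U,V,W$ from $\mathsf R,\mathsf S,\mathsf O$, respectively, to $\mathrm U(n)$ with
\[
U_rV_s=W_{r\mathbin{\bar\circ}s}^\dagger,\qquad\langle W_c,W_d\rangle=\mathbb I_{\{c=d\}}.
\]
Every factorization at the floor has participating slices $A_a=U_{[a]}$, $B_b=V_{[b]}$, $C_c=W_c$ for such maps. Any such maps are injective, and they force the reduced table to be injective in each argument.
\end{theorem}

\begin{proof}
At the floor, $A_a=C_{a\circ b}^\dagger B_b^\dagger$ by \eqref{eq:compose}, so $A_a$ depends only on $[a]$. Likewise $B_b$ depends only on $[b]$, and \eqref{eq:compose} gives the required identities. Conversely, given the maps, define the participating slices as stated and set the others to zero. Then $T_{abc}=\langle W_{a\circ b},C_c\rangle=\delta_{abc}$ and $\HH=3n^2$.

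Orthonormality makes $W$ injective. Hence, for each $s$, we have $r\mathbin{\bar\circ}s=r'\mathbin{\bar\circ}s$ if and only if $U_r=U_{r'}$. The second condition does not involve $s$, so either condition makes the two rows identical and gives $r=r'$. The argument for columns is the same.
\end{proof}

\section{Conclusion}

Diagonalizing one factor reduces the local sensitivity bound to the scalar expression $(u-1)^2+2u(\sigma-1)^2$. It is nonnegative, which gives the floor. It vanishes only at $u=\sigma=1$, which gives unitarity. It is at least $1$ for $\sigma\ge2$, which gives the gap. This is all the analysis that the theorem of \citet{hhj} requires.

\paragraph{Limitations and Future Work.}
We have not optimized the constant $10^{-6}$, and we do not know whether the best gap for quasigroups grows with $n$. For other operations, the gap in Theorem~\ref{thm:gap} remains non-explicit. All results assume a fully observed table; recovery from sampled entries, posed as an open problem by \citet{huh2026}, is not addressed. The proofs given here have not been formalized in a proof assistant.

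\begin{thebibliography}{9}

\bibitem[Albert(1943)]{albert1943}
A.~A. Albert.
Quasigroups.~I.
\emph{Transactions of the American Mathematical Society}, 54:507--519, 1943.

\bibitem[Gatmiry et~al.(2023)]{gatmiry2023}
K.~Gatmiry, Z.~Li, C.-Y. Chuang, S.~Reddi, T.~Ma, and S.~Jegelka.
The inductive bias of flatness regularization for deep matrix factorization.
arXiv:2306.13239, 2023.

\bibitem[Huh(2025)]{huh2025}
D.~Huh.
Discovering group structures via unitary representation learning.
In \emph{International Conference on Learning Representations}, 2025.

\bibitem[Huh(2026)]{huh2026}
D.~Huh.
Open problem: Separating geometric and algorithmic compression via Cayley-table completion.
arXiv:2605.29885, 2026.

\bibitem[Huh et~al.(2025)]{hhj}
D.~Huh, L.~Horesh, and H.~Jeong.
Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization.
arXiv:2511.23152, first posted 2025. Result numbers refer to the version with this title.

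\bibitem[Lieb and Schupp(1999)]{lieb1999}
E.~H. Lieb and P.~Schupp.
Singlets and reflection symmetric spin systems.
arXiv:math-ph/9910037, 1999.

\bibitem[Marchetti et~al.(2024)]{marchetti2024}
G.~L. Marchetti, C.~Hillar, D.~Kragic, and S.~Sanborn.
Harmonics of learning: Universal Fourier features emerge in invariant networks.
In \emph{Conference on Learning Theory}, 2024. arXiv:2312.08550.

\bibitem[Power et~al.(2022)]{power2022}
A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra.
Grokking: Generalization beyond overfitting on small algorithmic datasets.
arXiv:2201.02177, 2022.

\bibitem[Serre(1977)]{serre1977}
J.-P. Serre.
\emph{Linear Representations of Finite Groups}.
Graduate Texts in Mathematics~42. Springer, 1977.

\end{thebibliography}

\end{document}
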